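# Proximal Incremental Aggregated Gradient Algorithms with Quantized Regularizers: Delay-Free, Logarithmic and Fourth-Root Stepsizes

Claude

*Autonomous unpublished manuscript*

## Abstract

The proximal incremental aggregated gradient algorithm (PIAG) is known to converge with a nonconvex regularizer if its stepsize is below $1/((2\tau+1)L)$, where $\tau$ bounds the delays. This is half of the corresponding bound for convex regularizers. We ask what delays cost when the regularizer confines each coordinate to finitely many values, as in binary or low-precision models.

The cost is far smaller than it is with no regularizer. For binary variables under arbitrary constraints, the classical PIAG terminates for every stepsize below $1/L$, however old its gradients are. If gradients arrive in order and at most $p$ per component are in transit, the critical stepsize is asymptotic to $\pi/(2L\ln p)$. If they can arrive in any order, it is of order $\tau^{-1/4}/L$ for separable regularizers and $\tau^{-1/2}/L$ for general ones. We also determine the dependence on the number of quantization levels. Each bound is matched by a quadratic problem on which the algorithm cycles.

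## 1 Introduction

Training a model with binary or low-precision weights leads to the problem
$$
\min_{x\in\mathbb R^n}\ \{F(x)=f(x)+g(x)\},\qquad f=\sum_{i=1}^m f_i. \tag{1.1}
$$
Here $\nabla f_i$ is $L_i$-Lipschitz, $L:=\sum_iL_i$, and no convexity is assumed. For an integer $D\ge1$, we call a proper function $g$ **$D$-quantized** if each coordinate takes at most $D+1$ values on $\operatorname{dom}g$. The values need not be equally spaced, and $g$ is arbitrary on its domain. The case $D=1$ covers sign vectors, subsets of a given size and permutation matrices. Weights with $b$ bits have $D=2^b-1$.

Sun, Sun, Li and Liao [1] proved that PIAG converges for nonconvex $g$ when its stepsize satisfies
$$
\gamma<\frac1{(2\tau+1)L}. \tag{1.2}
$$
The order $1/\tau$ is necessary even for $g=0$. If $f(x)=Lx^2/2$ and the gradient is refreshed every $\tau+1$ steps, convergence requires $\gamma<2/((\tau+1)L)$.

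For a quantized $g$, a small stepsize affects the answer as well as the speed, because every feasible point becomes a fixed point as $\gamma\to0$. A cyclic pass over the data has $\tau=m-1$, so under (1.2) the method may never leave its initial point. This leads to our question: *how large can the stepsize of PIAG be when the regularizer is quantized?*

### 1.1 The PIAG algorithm and its delays

Starting from $x^0\in\operatorname{dom}g$, PIAG computes
$$
v^k=\sum_{i=1}^m\nabla f_i(x^{s_{i,k}}),\qquad x^{k+1}\in\mathbf{prox}_{\gamma g}(x^k-\gamma v^k). \tag{1.3}
$$
The reading times satisfy $0\le s_{i,k}\le k$ and $s_{i,k}\to\infty$ as $k\to\infty$. The delays are $k-s_{i,k}$. Our results hold for each run separately, so the reading times may be random or depend on the iterates.

We say that the gradients arrive **in order** if every $s_{i,k}$ is nondecreasing in $k$. In that case, fix $i$ and list the distinct values of $s_{i,k}$ as $0=r_0<r_1<\cdots$. Let $t_j\ge r_j$ be the first step at which $r_j$ is used. Gradient $j$ is *in transit* at the steps $r_j\le k<t_j$. The run has **depth at most $p$** if, for every component,
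$$
t_j\le r_{j+p}\qquad\text{for all }j. \tag{1.4}
$$
Equivalently, no component ever has more than $p$ gradients in transit. A run in order with delays at most $\tau$ has depth at most $\tau$. A run of depth $0$ can have unbounded delays.

### 1.2 Literature review

Earlier work can be divided according to the regularizer.

*Convex regularizers.* Incremental aggregated gradients were introduced in [2] and combined with proximal steps in [3]. Linear rates appear in [4, 5], nonconvex losses in [6], sharper delay dependence in [7], and unbounded delays in [8]. For bounded delays, the stepsizes in [4–8] are of order at most $1/(\tau L)$. Delay-free stepsizes are known for a different iteration, which centres the proximal step at an average of stored iterates [9]. For asynchronous SGD, the number of concurrent workers can replace the maximal delay, and the stepsize is then inversely proportional to that number [10, 11].

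*Nonconvex regularizers.* The closest result is (1.2), which is the best guarantee we know for (1.3) with a quantized $g$. The iteration with stored iterates is analysed for nonconvex $g$ in [12]. Davis [13] obtains a square-root dependence on the delay for an asynchronous block method, by counting how often a block is updated. Our Theorem 3 is an estimate of the same kind. For binary variables, quadratic $f$ and no delay, (1.3) is a threshold network, for which energy arguments are classical [14]. The link between stepsizes and the strength of fixed-point conditions is developed in [15] for sparsity constraints.

Our proofs borrow three tools from analysis. The first is Landau's factorization of $(1-z)^{-1}$ into two square roots [16], also used for private counting [17]. The other two are the representation of convex sequences by Fejér kernels and the dyadic decomposition of Rademacher and Menshov [18].

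### 1.3 Relations with existing algorithms

The usual implementations fit these definitions as follows.

**E.1. Classical PIAG and proximal SAG [2, 19].** One stored gradient is recomputed at the current point. The depth is $0$ for any selection rule that visits each component infinitely often.

**E.2. Lazily aggregated gradients [20].** Each worker either sends its gradient at the current point or stays silent. The depth is again $0$.

**E.3. Parameter server.** A worker reads a new point only after its previous gradient has been put to use. The depth is at most $1$, whatever the speeds of the workers.

**E.4. Pipelines.** Gradients pass through a first-in, first-out channel of capacity $p$. The depth is at most $p$. A constant delay $\tau$ gives $p=\tau$.

**E.5. Unordered channels.** An old gradient may overwrite a newer one, and only the delay bound $\tau$ is known.

### 1.4 Contribution

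A run **terminates** if it is eventually constant. The *critical stepsize* $\Gamma$ of a class of runs is the infimum of $\gamma L$ over the runs in the class that do not terminate. The numbers $n$ and $m$ are unrestricted. Our results for $D$-quantized regularizers are collected below, with $\tau\ge D$ in the last two rows.

| Delays | Regularizer | Critical stepsize | Theorems |
|---|---|---|---|
| in order, depth $0$ | any | $\Gamma_{\rm ord}(D,0)=1/D$ | 1, 4 |
| in order, depth $\le p$ | any | $1/\Gamma_{\rm ord}(D,p)=D\big(\frac2\pi\ln(p+1)+O(1)\big)$ | 1, 4 |
| any order, delay $\le\tau$ | separable | $\Gamma_{\rm sep}(D,\tau)=\Theta(D^{-3/4}\tau^{-1/4})$ | 2, 5 |
| any order, delay $\le\tau$ | any | $\Gamma_{\rm all}(D,\tau)=\Theta(D^{-1/2}\tau^{-1/2})$ | 3, 5 |

All implied constants are absolute.

**I. Delay-free stepsizes.** On binary problems, E.1 and E.2 admit the same stepsizes as the full proximal gradient method. For the cyclic order this improves (1.2) by the factor $2m-1$.

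**II. A logarithmic law with its exact constant.** Ordered pipelines cost only a logarithm of their depth.

**III. The effect of order and separability.** Reordering makes the cost polynomial, with exponent $1/4$ or $1/2$. When $D=\tau$, both laws return to the order $1/\tau$ of (1.2).

**IV. Proof technique.** The standard analysis bounds each stale gradient by the lengths of the intervening steps. We instead use the smoothness of $f_i$ at all time scales together.

## 2 Preliminaries

From now on $g$ is $D$-quantized. We write
$$
\Delta^k:=x^{k+1}-x^k,\qquad E[a,b]:=\sum_{k=a}^{b-1}\|\Delta^k\|^2.
$$
Let $\delta>0$ be a lower bound for the distance between distinct values of a coordinate on $\operatorname{dom}g$. Quantization enters through the following lemma.

**Lemma 1.** *Let $x^a,\dots,x^b\in\operatorname{dom}g$. For each coordinate $j$ there is a set $J\subseteq\{a,\dots,b-1\}$ with $|J|\le D$ such that every real function $\psi$ satisfies*
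$$
\psi(x_j^b)-\psi(x_j^a)=\sum_{k\in J}\big(\psi(x_j^{k+1})-\psi(x_j^k)\big). \tag{2.1}
$$
*In particular, $|x_j^b-x_j^a|^2\le D\sum_{k\in J}|\Delta_j^k|^2$, and*
$$
\|x^b-x^a\|^2\le D\,E[a,b]. \tag{2.2}
$$

Comparing $x^{k+1}$ with $x^k$ in the proximal subproblem gives
$$
g(x^{k+1})-g(x^k)+\langle v^k,\Delta^k\rangle\le-\frac1{2\gamma}\|\Delta^k\|^2. \tag{2.3}
$$
If $g$ is separable, that is, $g(x)=\sum_jg_j(x_j)$, this holds for each coordinate. Define
$$
R_i(K):=f_i(x^K)-f_i(x^0)-\sum_{k=0}^{K-1}\langle\nabla f_i(x^{s_{i,k}}),\Delta^k\rangle .
$$
Summing (2.3) yields
$$
F(x^K)-F(x^0)\le\sum_{i=1}^mR_i(K)-\frac1{2\gamma}E[0,K]. \tag{2.4}
$$

If a run terminates at $x^*$, then eventually $v^k=\nabla f(x^*)$. Hence
$$
x^*\in\mathbf{prox}_{\gamma g}(x^*-\gamma\nabla f(x^*)). \tag{2.5}
$$
This implies $F(y)\ge F(x^*)-\frac12(L+1/\gamma)\|y-x^*\|^2$ for all $y$. A larger stepsize therefore gives a stronger guarantee on the output.

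## 3 Convergence analysis

We treat ordered and unordered delays separately. All proofs are in the supplementary materials.

### 3.1 The gradients arrive in order

Set
$$
\Lambda_p:=\min\Big\{1+2\sqrt p,\ \ 5+\frac2\pi\ln(p+1)\Big\}.
$$

**Lemma 2.** *If the gradients arrive in order with depth at most $p$, then $R_i(K)\le\frac12\Lambda_pDL_i\,E[0,K]$ for all $i$ and $K$.*

**Theorem 1.** *Let the gradients arrive in order with depth at most $p$. Choose $\gamma=\dfrac{c}{\Lambda_pDL}$ with $0<c<1$. Then, for every $K$,*
$$
F(x^K)+\frac{1-c}{2\gamma}E[0,K]\le F(x^0).
$$
*The iterate changes at most $\dfrac{2\gamma(F(x^0)-\min F)}{(1-c)\delta^2}$ times, and the run terminates at a point satisfying (2.5).*

**Remark 1.** No bound on the delays is needed. The admissible stepsizes include $\gamma<1/(DL)$ for E.1 and E.2, and $\gamma<1/(3DL)$ for E.3.

### 3.2 The order is arbitrary and $g$ is separable

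Here the proof uses a Lyapunov function on epochs of length about $\tau$. Its memory term combines the quadratic variations of the previous epoch at all dyadic scales.

**Theorem 2.** *Let $g$ be separable and let the delays be at most $\tau$, where $\tau\ge D$. If*
$$
\gamma<\frac1{100\,D^{3/4}\tau^{1/4}L},
$$
*then the run terminates at a point satisfying (2.5).*

### 3.3 The order is arbitrary and $g$ is general

**Theorem 3.** *Let the delays be at most $\tau$. Choose $\gamma=\dfrac{c}{(2\sqrt{D\tau}+1)L}$ with $0<c<1$. Then the conclusions of Theorem 1 hold.*

### 3.4 Inexact gradients

The general scheme of [1] allows noise in $v^k$. The new stepsizes remain valid there.

**Proposition 1.** *Replace $v^k$ by $v^k+e^k$ in the proximal step, where $e^k\to0$. Under the hypotheses of any of Theorems 1–3, the run still terminates at a point satisfying (2.5). In particular, this holds almost surely if $\sum_k\mathbb E\|e^k\|^2<\infty$.*

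## 4 Sharpness of the stepsizes

All examples use two quadratic components and the grid
$$
G:=\{-1,\,-1+2/D,\,\dots,\,1\}.
$$
The regularizer is the indicator function of a subset of $G^n$, so its proximal map is a projection. Every projection along the runs is unique, so the cycles do not depend on how ties are broken.

### 4.1 Technical lemma

A periodic orbit of a delayed iteration needs a suitable past, whereas PIAG starts from one point. An extra component with an arbitrarily small Lipschitz constant can supply that past.

**Lemma 3.** *Let $C\subseteq G^N$, let $f_1$ be quadratic, and let $z^k\in C$ and $0\le s_k\le k$ for all $k\ge0$. Suppose that, for all large $k$, the point $z^{k+1}$ is the unique projection of $z^k-\gamma\nabla f_1(z^{s_k})$ onto $C$.*

*For every $\epsilon>0$ there are $N'$ and a quadratic $f_2(z,y)$ on $\mathbb R^{N+N'}$, with $L_2\le\epsilon$, for which the following holds. Apply PIAG to $f_1(z)+f_2(z,y)$ on $C\times G^{N'}$, with $s_{1,k}=s_k$ and $s_{2,k}=k$. The run from $(z^0,\mathbf 1)$ is unique, and its first block is $(z^k)_{k\ge0}$.*

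### 4.2 The gradients arrive in order

For $N=2p+1$, put
$$
\lambda_p:=\frac1N\sum_{l=0}^{N-1}\frac1{\sin\frac{(2l+1)\pi}{2N}} .
$$
This is the Lebesgue constant of trigonometric interpolation at $N$ equally spaced nodes. For example, $\lambda_0=1$ and $\lambda_1=5/3$.

**Theorem 4.** *We have $\Gamma_{\rm ord}(D,p)\le1/(D\lambda_p)$, even if $g$ is required to be the indicator of a full grid $G^n$. Consequently $\Gamma_{\rm ord}(D,0)=1/D$, and for all $p\ge0$,*
$$
\frac2\pi\ln(p+1)\ \le\ \frac1{D\,\Gamma_{\rm ord}(D,p)}\ \le\ \frac2\pi\ln(p+1)+5 .
$$

**Remark 2.** The example has delays at most $D(p+1)-1$. Hence, for fixed $D$, the critical stepsize of ordered runs with delays at most $\tau$ is asymptotic to $\pi/(2D\ln\tau)$.

### 4.3 The order is arbitrary

**Theorem 5.** *For all integers $\tau\ge D\ge1$,*
$$
\frac1{100\,D^{3/4}\tau^{1/4}}\le\Gamma_{\rm sep}(D,\tau)\le\frac3{D^{3/4}\tau^{1/4}},
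\qquad
\frac1{2\sqrt{D\tau}+1}\le\Gamma_{\rm all}(D,\tau)\le\frac8{\sqrt{D\tau}} .
$$

**Remark 3.** A server can discard every gradient that is older than the one it holds. This puts the run in order without increasing any delay. For fixed $D$, this check reduces the worst-case cost of delay from a power of $\tau$ to $\ln\tau$.

## 5 Conclusion

For quantized regularizers, the admissible stepsize of PIAG is governed by the number of levels, the number of gradients in transit, and their order of arrival. We found the critical stepsize exactly for the classical method, with its leading constant for pipelines, and up to absolute constants for unordered delays. The finiteness of the alphabet is essential to the proofs. They do not apply to penalties such as $\ell_0$ or MCP.

## References

1. T. Sun, Y. Sun, D. Li, Q. Liao. General proximal incremental aggregated gradient algorithms: better and novel results under general scheme. NeurIPS 2019; arXiv:1910.05093.
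2. D. Blatt, A. Hero, H. Gauchman. A convergent incremental gradient method with a constant step size. *SIAM J. Optim.* 18, 2007.
3. P. Tseng, S. Yun. Incrementally updated gradient methods for constrained and regularized optimization. *J. Optim. Theory Appl.* 160, 2014.
4. M. Gürbüzbalaban, A. Ozdaglar, P. Parrilo. On the convergence rate of incremental aggregated gradient algorithms. arXiv:1506.02081.
5. N. D. Vanli, M. Gürbüzbalaban, A. Ozdaglar. A stronger convergence result on the proximal incremental aggregated gradient method. arXiv:1611.08022.
6. W. Peng, H. Zhang, X. Zhang. Nonconvex proximal incremental aggregated gradient method with linear convergence. arXiv:1804.02571.
7. H. R. Feyzmahdavian, M. Johansson. Asynchronous iterations in optimization: new sequence results and sharper algorithmic guarantees. arXiv:2109.04522.
8. X. Wu, S. Magnússon, H. R. Feyzmahdavian, M. Johansson. Optimal convergence rates of totally asynchronous optimization. arXiv:2203.04611.
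9. K. Mishchenko, F. Iutzeler, J. Malick, M.-R. Amini. A delay-tolerant proximal-gradient algorithm for distributed learning. ICML 2018.
10. K. Mishchenko, F. Bach, M. Even, B. Woodworth. Asynchronous SGD beats minibatch SGD under arbitrary delays. NeurIPS 2022.
11. Delay-independent constant stepsizes suffice for pure asynchronous SGD. arXiv:2612.47628.
12. P. Latafat, A. Themelis, P. Patrinos. Block-coordinate and incremental aggregated proximal gradient methods for nonsmooth nonconvex problems. *Math. Program.* 193, 2022.
13. D. Davis. The asynchronous PALM algorithm for nonsmooth nonconvex problems. arXiv:1604.00526.
14. E. Goles-Chacc, F. Fogelman-Soulié, D. Pellegrin. Decreasing energy functions as a tool for studying threshold networks. *Discrete Appl. Math.* 12, 1985.
15. A. Beck, Y. Eldar. Sparsity constrained nonlinear optimization: optimality conditions and algorithms. *SIAM J. Optim.* 23, 2013.
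16. E. Landau. Abschätzung der Koeffizientensumme einer Potenzreihe. *Arch. Math. Phys.* 21, 1913.
17. H. Fichtenberger, M. Henzinger, J. Upadhyay. Constant matters: fine-grained error bound on differentially private continual observation. ICML 2023.
18. A. Zygmund. *Trigonometric Series*, 2nd ed. Cambridge University Press, 1959.
19. M. Schmidt, N. Le Roux, F. Bach. Minimizing finite sums with the stochastic average gradient. *Math. Program.* 162, 2017.
20. T. Chen, G. Giannakis, T. Sun, W. Yin. LAG: lazily aggregated gradient for communication-efficient distributed learning. arXiv:1805.09965.

---

# Supplementary materials

For $0<\rho<1$, let $\beta_a:=\binom{2a}{a}(\rho/4)^a$ for $a\ge0$. These are the Taylor coefficients of $(1-\rho z)^{-1/2}$. This fact and the inequality $\binom{2a}a4^{-a}\le(\pi a)^{-1/2}$ give
$$
\sum_{b=0}^a\beta_b\beta_{a-b}=\rho^a,\qquad
\theta_0:=\sum_{a\ge0}\beta_a^2\le1+\frac1\pi\ln\frac1{1-\rho^2}. \tag{S.1}
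$$

**Lemma 4.** *Let $(u_j)_{j\in\mathbb Z}$ be a finitely supported sequence of vectors such that $\sum_j\|u_j+\dots+u_{j+h-1}\|^2\le hA$ for every $h\ge1$. Then, for either sign,*
$$
\sum_{l\in\mathbb Z}\Big\|\sum_{a\ge0}\beta_au_{l\pm a}\Big\|^2\le\theta_0A .
$$

*Proof.* Put $\theta_a:=\sum_{b\ge0}\beta_b\beta_{b+a}$. The left side equals $\sum_{j,l}\theta_{|j-l|}\langle u_j,u_l\rangle$.

The ratio $\beta_{a+1}/\beta_a=\rho\frac{2a+1}{2a+2}$ increases with $a$. Thus $(\beta_a)$ is log-convex and hence convex. It follows that
$$
d_h:=\theta_{h-1}-2\theta_h+\theta_{h+1}\ge0\qquad(h\ge1).
$$
Since $\theta_a$ decays geometrically, summing twice gives $\theta_a=\sum_{h\ge1}d_h(h-a)_+$. Also,
$$
\sum_{j,l}(h-|j-l|)_+\langle u_j,u_l\rangle=\sum_j\|u_j+\dots+u_{j+h-1}\|^2\le hA .
$$
Multiplying by $d_h$ and summing gives the bound $A\sum_hhd_h=A\theta_0$. ∎

### Proof of Lemma 1

View $x_j^a,\dots,x_j^b$ as a walk on at most $D+1$ values. Whenever a value occurs twice, delete the steps between the two occurrences. The result is a walk with the same endpoints. After finitely many deletions its values are distinct, so it has at most $D$ steps.

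Let $J$ be the set of remaining steps. Then (2.1) is a telescoping sum. Taking $\psi(t)=t$ and applying Cauchy–Schwarz gives the coordinate inequality. Summing over $j$ gives (2.2). ∎

### Proof of Lemma 2

Fix $i$ and $K$, and write $E=E[0,K]$. Within this proof, set $x^k=x^K$ for $k>K$ and $x^k=x^0$ for $k<0$. Also set $r_j=t_j=j$ for $j<0$. This leaves $R_i(K)$ unchanged and preserves (1.4). Define
$$
y_j=x^{t_j},\quad z_j=x^{r_j},\quad P_j=\nabla f_i(z_j),\quad u_j=y_{j+1}-y_j,\quad w_j=P_{j+1}-P_j .
$$
Both $u$ and $w$ are finitely supported. Since $P_j$ is used at the steps $t_j\le k<t_{j+1}$,
$$
R_i(K)=f_i(x^K)-f_i(x^0)-\sum_j\langle P_j,u_j\rangle .
$$

Each step lies in exactly $h$ of the intervals $[t_j,t_{j+h})$ and in exactly $h$ of the intervals $[r_j,r_{j+h})$. By (1.4), it lies in at most $p$ of the intervals $[r_j,t_j)$. Hence (2.2) gives
$$
\sum_j\|y_{j+h}-y_j\|^2\le hDE,\qquad
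\sum_j\|P_{j+h}-P_j\|^2\le hL_i^2DE,\qquad
\sum_j\|y_j-z_j\|^2\le pDE. \tag{S.2}
$$

*One time scale.* Smoothness of $f_i$ gives, for $h\ge1$,
$$
f_i(y_{j+h})-f_i(y_j)\le\langle P_j,y_{j+h}-y_j\rangle+L_i\|y_j-z_j\|\,\|y_{j+h}-y_j\|+\frac{L_i}2\|y_{j+h}-y_j\|^2 .
$$
Sum over $j$ and divide by $h$. The left side becomes $f_i(x^K)-f_i(x^0)$. With $B_a:=\sum_j\langle w_{j-a},u_j\rangle$, the inner products become
$$
\sum_j\Big\langle\frac1h\sum_{a=0}^{h-1}P_{j-a},\,u_j\Big\rangle
=\sum_j\langle P_j,u_j\rangle-\sum_{a\ge1}\Big(1-\frac ah\Big)_+B_a .
$$
Bounding the other terms by Cauchy–Schwarz and (S.2), we get
$$
R_i(K)\le-\sum_{a\ge1}\Big(1-\frac ah\Big)_+B_a+\Big(\sqrt{\frac ph}+\frac12\Big)DL_iE. \tag{S.3}
$$
For $h=1$ this is the claimed bound with the constant $1+2\sqrt p$. In particular, the case $p=0$ is complete.

*Averaging over time scales.* Let $p\ge1$ and $\rho^2=p/(p+1)$. The weights $\mu_h=h(1-\rho)^2\rho^{h-1}$, $h\ge1$, satisfy
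$$
\sum_h\mu_h=1,\qquad\sum_h\frac{\mu_h}h=1-\rho\le\frac1{p+1},\qquad\sum_h\mu_h\Big(1-\frac ah\Big)_+=\rho^a .
$$
By Jensen's inequality, $\sum_h\mu_h\sqrt{p/h}\le1$. Averaging (S.3) therefore gives
$$
R_i(K)\le\Big|\sum_{a\ge1}\rho^aB_a\Big|+\frac32DL_iE .
$$
The convolution identity in (S.1) shows that
$$
\sum_{a\ge1}\rho^aB_a=\rho\sum_{l\in\mathbb Z}\Big\langle\sum_{a\ge0}\beta_aw_{l-1-a},\ \sum_{b\ge0}\beta_bu_{l+b}\Big\rangle .
$$
By (S.2), Lemma 4 applies to $w$ with $A=L_i^2DE$ and to $u$ with $A=DE$. Cauchy–Schwarz then bounds the absolute value of the last expression by $\theta_0DL_iE$. Since $\theta_0\le1+\frac1\pi\ln(p+1)$,
$$
R_i(K)\le\Big(\frac52+\frac1\pi\ln(p+1)\Big)DL_iE .\qquad∎
$$

### Proof of Theorem 1

Lemma 2 gives $\sum_iR_i(K)\le\frac c{2\gamma}E[0,K]$. Inserting this in (2.4) proves the inequality. Every nonzero step has $\|\Delta^k\|\ge\delta$, which bounds the number of such steps. Hence the run terminates, and (2.5) follows as in Section 2. ∎

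### Proof of Theorem 2

Choose $T=2^\nu$ with $\tau\le T<2\tau$. Epoch $b$ consists of the steps $I_b=\{bT,\dots,(b+1)T-1\}$. For $0\le\ell\le\nu$, let
$$
V_{b,\ell}:=\max\Big\{\sum_{d=1}^{2^\ell+1}\|x^{k_d}-x^{k_{d-1}}\|^2:\ bT=k_0\le k_1\le\dots\le k_{2^\ell+1}=(b+1)T\Big\},
$$
and put
$$
W_b:=\sum_{\ell=0}^\nu2^{-\ell/2}V_{b,\ell},\qquad F_b:=F(x^{bT}).
$$
Set $V_{-1,\ell}=W_{-1}=0$. The term $\ell=0$ shows that
$$
\|x^k-x^{bT}\|^2\le W_b\qquad(bT\le k\le(b+1)T). \tag{S.4}
$$

Fix $b$, and let $\zeta^k:=v^k-\nabla f(x^{bT})$ for $k\in I_b$. For an array of $T$ vectors and an integer $r\ge1$, define
$$
\|\zeta\|_{(r)}^2:=\sum_{j=1}^n\ \max_{J\subseteq I_b,\ |J|\le r}\ \sum_{k\in J}|\zeta_j^k|^2 .
$$
Then $\|\cdot\|_{(r)}$ is a norm, and it is invariant under permutations of the $T$ vectors.

**Step 1: descent at each scale.** We show that, for $0\le a\le\nu$,
$$
F_{b+1}-F_b\le\frac L2W_b-\frac{V_{b,a}}{4\gamma D}+\gamma\|\zeta\|^2_{(2^{a+1}D)}. \tag{S.5}
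$$
Put $\psi_j(t)=g_j(t)+t\,\partial_jf(x^{bT})$. The coordinate form of (2.3) and Young's inequality give
$$
\psi_j(x_j^{k+1})-\psi_j(x_j^k)\le-\frac1{4\gamma}|\Delta_j^k|^2+\gamma|\zeta_j^k|^2\qquad(k\in I_b).
$$
Take a partition attaining $V_{b,a}$, and apply Lemma 1 to coordinate $j$ on each of its intervals. This selects a set $J_j$ of at most $(2^a+1)D\le2^{a+1}D$ steps. Summing over these steps only,
$$
\psi_j(x_j^{(b+1)T})-\psi_j(x_j^{bT})\le-\frac1{4\gamma D}\sum_d|x_j^{k_d}-x_j^{k_{d-1}}|^2+\gamma\sum_{k\in J_j}|\zeta_j^k|^2 .
$$
Now sum over $j$. By smoothness of $f$ and (S.4), the left side is at least $F_{b+1}-F_b-\frac L2W_b$. This proves (S.5).

**Step 2: the stale gradients.** We show that
$$
\|\zeta\|_{(r)}\le L\sum_{\ell=0}^\nu\sqrt{\min\{r,T2^{-\ell}\}}\ \Big(\sqrt{V_{b,\ell}}+\sqrt{V_{b-1,\ell}}\Big). \tag{S.6}
$$
Let $s^+_{i,k}=\max\{s_{i,k},bT\}$ and $s^-_{i,k}=\min\{s_{i,k},bT\}$. Then $\zeta$ is the sum, over $i$ and both signs, of the arrays
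$$
\big(\nabla f_i(x^{s^\pm_{i,k}})-\nabla f_i(x^{bT})\big)_{k\in I_b}.
$$

Fix $i$ and take the plus sign. Sort the reading times as $\sigma_1\le\dots\le\sigma_T$, set $\sigma_0=bT$, and put $Q_q=\nabla f_i(x^{\sigma_q})$. After a permutation, the array is $(Q_q-Q_0)_{q=1}^T$. Let $q_\ell$ be $q$ rounded down to a multiple of $T2^{-\ell}$, and let $q_{-1}=0$. Then
$$
Q_q-Q_0=\sum_{\ell=0}^\nu\big(Q_{q_\ell}-Q_{q_{\ell-1}}\big).
$$
The term of level $\ell$ is either zero or one of the increments
$$
Q_{dT2^{-\ell}}-Q_{(d-1)T2^{-\ell}},\qquad1\le d\le2^\ell .
$$
Each increment is used by at most $T2^{-\ell}$ indices $q$. The times $\sigma_{dT2^{-\ell}}$ for $0\le d\le2^\ell$, followed by $(b+1)T$, form an admissible partition for $V_{b,\ell}$. Hence the squared norms of the increments sum to at most $L_i^2V_{b,\ell}$. The array of level $\ell$ therefore has squared $(r)$-norm at most $\min\{r,T2^{-\ell}\}L_i^2V_{b,\ell}$.

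For the minus sign, the array vanishes if $b=0$. Otherwise its reading times lie in $[(b-1)T,bT]$, because $T\ge\tau$. Sorting them in decreasing order gives the same bound with $V_{b-1,\ell}$. The triangle inequality now proves (S.6).

**Step 3: summing the scales.** Define
$$
Y_\ell:=2^{-\ell/4}\Big(\sqrt{V_{b,\ell}}+\sqrt{V_{b-1,\ell}}\Big),\qquad
\kappa(d):=\min\{\sqrt{2D}\,2^{d/4},\ \sqrt T\,2^{-d/4}\}.
$$
Then $\sum_\ell Y_\ell^2\le2(W_b+W_{b-1})$, and (S.6) gives
$$
2^{-a/4}\|\zeta\|_{(2^{a+1}D)}\le L\sum_{\ell=0}^\nu\kappa(a+\ell)\,Y_\ell .
$$
We have $\kappa(d)=(2DT)^{1/4}2^{-|d-d_0|/4}$ with $d_0=\log_2(T/(2D))$. Thus
$$
\sum_{d\in\mathbb Z}\kappa(d)\le\frac{2(2DT)^{1/4}}{1-2^{-1/4}}\le13\,(4D\tau)^{1/4}.
$$
Young's convolution inequality yields
$$
\sum_{a=0}^\nu2^{-a/2}\|\zeta\|^2_{(2^{a+1}D)}\le676\,L^2\sqrt{D\tau}\,(W_b+W_{b-1}).
$$

Let $Z=\sum_{a=0}^\nu2^{-a/2}<4$. Multiply (S.5) by $4\gamma D\,2^{-a/2}$ and sum over $a$:
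$$
4\gamma DZ\,(F_{b+1}-F_b)\le-(1-8\gamma DL)W_b+2704\,\gamma^2L^2D^{3/2}\tau^{1/2}(W_b+W_{b-1}).
$$
The stepsize condition and $D\le\tau$ give $8\gamma DL\le0.08$ and $2704\,\gamma^2L^2D^{3/2}\tau^{1/2}\le0.3$. So the nonnegative Lyapunov function
$$
\xi_b:=4\gamma DZ\,(F_b-\min F)+0.3\,W_{b-1}
$$
satisfies $\xi_b-\xi_{b+1}\ge0.3\,W_b$. Hence $W_b<\delta^2$ for all large $b$. By (S.4), the run terminates. ∎

### Proof of Theorem 3

By (2.2) and the delay bound, $\sum_{k<K}\|x^k-x^{s_{i,k}}\|^2\le D\tau E[0,K]$. Smoothness and Cauchy–Schwarz give
$$
R_i(K)\le L_i\sum_{k<K}\Big(\|x^k-x^{s_{i,k}}\|\,\|\Delta^k\|+\frac12\|\Delta^k\|^2\Big)\le\Big(\sqrt{D\tau}+\frac12\Big)L_iE[0,K].
$$
Thus $\sum_iR_i(K)\le\frac c{2\gamma}E[0,K]$, and we conclude as in Theorem 1. ∎

### Proof of Proposition 1

Choose $\gamma'>\gamma$ that still satisfies the relevant strict stepsize bound. Each $\Delta_j^k$ is zero or has absolute value at least $\delta$, so
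$$
|e_j^k\Delta_j^k|\le\delta^{-1}\|e^k\|\,|\Delta_j^k|^2 .
$$
For all large $k$, inequality (2.3) therefore holds with the noiseless $v^k$ and with $\gamma'$ in place of $\gamma$. The same is true of its coordinate form when $g$ is separable.

The termination proofs use the update only through these inequalities. The finitely many exceptional steps add a constant to (2.4), or affect finitely many epochs in Theorem 2. Hence the run terminates at some $x^*$. Passing to the limit in the inequality that defines the proximal point gives (2.5). Finally, $\sum_k\mathbb E\|e^k\|^2<\infty$ implies $e^k\to0$ almost surely. ∎

### Proof of Lemma 3

Let the hypothesis hold for $k\ge T$, where $T\ge1$. For $0\le t<T$, put
$$
a_t=\frac{z^t-z^{t+1}}\gamma-\nabla f_1(z^{s_t}).
$$
Take a large integer $M$. Let $y=(y_0,\dots,y_{T-1})$, where the block $y_t$ has $n_t=M^{T-t}$ entries. Write $\bar y_t$ for the mean of these entries, and set $\bar y_{-1}=-1$. Define
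$$
f_2(z,y)=\frac12\sum_{t=0}^{T-1}(\bar y_t-\bar y_{t-1})\langle a_t,z\rangle-\frac3\gamma\sum_{t=0}^{T-1}n_t\,\bar y_{t-1}\bar y_t .
$$
The Hessian block coupling $z$ and $y_t$ has norm $O(n_t^{-1/2})$. The block coupling $y_{t-1}$ and $y_t$ has norm $\frac3\gamma M^{-1/2}$. All other blocks vanish, so we can take $L_2\le\epsilon$ for large $M$.

On the feasible set, the derivative of $f_2$ in any entry of $y_t$ is $-\frac3\gamma\bar y_{t-1}+O(1/M)$, uniformly. Suppose $\bar y_{t-1}=\pm1$ and $M$ is large. The gradient step then sends every entry of $y_t$ outside $[-1,1]$, on the side of $\bar y_{t-1}$. The projection sets it equal to $\bar y_{t-1}$.

By induction, at step $k$ we have $y_t=-\mathbf 1$ for $t<k$ and $y_t=\mathbf 1$ for $t\ge k$. Consequently $\nabla_zf_2=a_k$ for $k<T$, and $\nabla_zf_2=0$ afterwards. For $k<T$, the gradient step in the first block lands exactly on $z^{k+1}$. For $k\ge T$, the hypothesis applies. ∎

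### Proof of Theorem 4

**The objective.** Let $N=2p+1$. Identify $\mathbb R^N$ with the real sequences on $\mathbb Z$ satisfying $z(t+N)=-z(t)$. Since $G=-G$, projection onto $G^N$ acts entrywise on these sequences.

The exponentials $e^{\mathrm i\omega_lt}$, with $\omega_l=(2l+1)\pi/N$ and $0\le l<N$, form an orthogonal basis of the complexified space. Let $H$ multiply the $l$-th exponential by $(-1)^l$. Complex conjugation exchanges $l$ and $N-1-l$, which have the same parity. Hence $H$ is real, symmetric and orthogonal, and it commutes with shifts. Take
$$
f_1(z)=\tfrac12\langle z,Hz\rangle,\qquad L_1=1,\qquad C=G^N.
$$

Let $S$ be the sequence in this space with $S(t)=1$ for $|t|\le p$. Its Fourier coefficients are
$$
\sum_{|t|\le p}e^{-\mathrm i\omega_lt}=\frac{(-1)^l}{\sin(\omega_l/2)}.
$$
Therefore
$$
\phi(t):=(HS)(t)=\frac1N\sum_{l=0}^{N-1}\frac{\cos(\omega_lt)}{\sin(\omega_l/2)} .
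$$
All denominators are positive, and $\phi(0)=\lambda_p$. If $N\nmid t$, then $|\cos(\omega_0t)|<1$, so $|\phi(t)|<\lambda_p$. For every $\gamma$ slightly larger than $1/(D\lambda_p)$, we thus have
$$
\frac1D<\gamma\phi(0)<\frac3D,\qquad\gamma|\phi(t)|<\frac1D\quad\text{if }N\nmid t. \tag{S.7}
$$

**The cycle.** Put $z^{Dj}(t)=S(t-j)$. The points $z^{Dj}$ and $z^{D(j+1)}$ differ in one coordinate: the entry at $t=j-p$ changes from $1$ to $-1$. Let the intermediate points lower this entry by one grid level per step. Use the reading times
$$
s_k=D\max\{\lfloor k/D\rfloor-p,\ 0\}.
$$
They are in order, have depth at most $p$, and have delays at most $D(p+1)-1$.

For $j\ge p$ and $Dj\le k<D(j+1)$, the gradient in use is $t\mapsto\phi(t-j+p)$. The grid spacing is $2/D$. By (S.7), the projected step lowers the entry at $j-p$ by exactly one level and changes no other coordinate.

Thus the nonconstant periodic sequence $(z^k)$ satisfies the hypothesis of Lemma 3. The added component has no delay, and the enlarged feasible set is a full grid. Letting $\epsilon\to0$ and $\gamma\downarrow1/(D\lambda_p)$ proves $\Gamma_{\rm ord}(D,p)\le1/(D\lambda_p)$.

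**The constants.** Theorem 1 gives $\Gamma_{\rm ord}(D,p)\ge1/(D\Lambda_p)$, and $\lambda_0=\Lambda_0=1$. Finally, pairing $l$ with $N-1-l$ and using $\sin x\le x$,
$$
\lambda_p\ge\frac4\pi\sum_{l=0}^{p-1}\frac1{2l+1}\ge\frac2\pi\ln(2p+1)\ge\frac2\pi\ln(p+1).\qquad∎
$$

### Proof of Theorem 5

The lower bounds are Theorems 2 and 3. The example of Theorem 4 with $p=0$ is separable and has delays at most $D-1$. Hence
$$
\Gamma_{\rm all}(D,\tau)\le\Gamma_{\rm sep}(D,\tau)\le1/D.
$$
This proves the first upper bound when $\tau<4D$, and the second when $\tau<64D$.

**Separable regularizers, $\tau\ge4D$.** Let $N\ge2$ be the largest power of two with $DN^2\le\tau$. Let $H$ be the Sylvester–Hadamard matrix of order $N$. It is symmetric, its entries are $\pm1$, and $H^2=NI$. Denote its columns by $h_1,\dots,h_N$ and the coordinate vectors by $\mathbf e_j$. Take
$$
f_1(z)=-\frac{\langle z,Hz\rangle}{2\sqrt N},\qquad C=G^N,\qquad\gamma=\frac2{D\sqrt N}.
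$$
Then $L_1=1$ and
$$
-\gamma\nabla f_1(\pm h_j)=\pm\frac2D\,\mathbf e_j. \tag{S.8}
$$

Let $(z^k)$ visit $h_1,\dots,h_N,-h_1,\dots,-h_N$ cyclically along shortest grid paths, changing one coordinate by one level per step. Consecutive points of this list are orthogonal, so they differ in $N/2$ coordinates. The period is therefore $DN^2\le\tau$.

After the first period, each of the points $\pm h_j$ has been visited within the last $\tau$ steps. By (S.8), we can choose $s_k\in[k-\tau,k]$ with $z^k-\gamma\nabla f_1(z^{s_k})=z^{k+1}$. During the first period take $s_k=k$. Lemma 3 and the inequality $N>\frac12\sqrt{\tau/D}$ give
$$
\Gamma_{\rm sep}(D,\tau)\le\frac2{D\sqrt N}<\frac3{D^{3/4}\tau^{1/4}} .
$$

**General regularizers, $\tau\ge64D$.** Let $N$ be the largest even integer with $2ND\le\tau$. Then $N\ge32$ and $N\ge\tau/(4D)$. We construct a sequence $z^k=(w^k,u^k)\in G^N\times G^2$ in which each block moves by one grid level per step.

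* The block $w^k$ starts at $\mathbf 1$. It lowers coordinates $1,\dots,N$ to $-1$, one after another, and then raises them in the same order. Its period is $2ND$. It passes through $\pm\mathbf 1$ and $\pm\chi$, where $\chi$ equals $-1$ on the first half of the coordinates and $1$ on the second.
* The block $u^k$ runs around the boundary of the square $[-1,1]^2$. Its period $4D$ divides $2ND$.

Let $C=\{z^k:k\ge0\}$, and take
$$
f_1(w,u)=-\frac{u_1\langle\mathbf 1,w\rangle+u_2\langle\chi,w\rangle}{\sqrt N},\qquad\gamma=\frac3{D\sqrt N}.
$$
Since $\mathbf 1\perp\chi$, we have $L_1=1$. From here on, displacements are measured in units of the grid spacing $2/D$.

We first check that
$$
\|w^l-w^k\|_1\ge2\quad\text{unless}\quad l-k\equiv0,\pm1\pmod{2ND}. \tag{S.9}
$$
By symmetry and periodicity, assume $2\le l-k\le ND$. During any $(N-1)D$ consecutive steps, each coordinate moves monotonically. So the distance equals $l-k$ if $l-k\le(N-1)D$. Otherwise it is at least $(N-1)D-D\ge2$.

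Now let $k\ge2ND$, and let $\mathbf d\in\{\pm\mathbf e_1,\pm\mathbf e_2\}$ be the direction from $u^k$ to $u^{k+1}$. Choose $s_k\in[k-\tau,k]$ so that $w^{s_k}=\pm\mathbf 1$ if $\mathbf d=\pm\mathbf e_1$, and $w^{s_k}=\pm\chi$ if $\mathbf d=\pm\mathbf e_2$. In grid units,
$$
\gamma\nabla f_1(z^{s_k})=\big(\eta,\,-\tfrac32\mathbf d\big)\qquad\text{with }\|\eta\|_\infty\le\frac3N<\frac1{10}.
$$
The projection minimizes
$$
\Phi(a,b)=\big(\|a\|^2+2\langle\eta,a\rangle\big)+\big(\|b\|^2-3\langle\mathbf d,b\rangle\big)
$$
over the displacements $(a,b)$ from $z^k$ to points of $C$. These are integer vectors. Hence the first bracket is at least $0.8\|a\|_1$, and the second is at least $-2$. There are four cases.

* The point $z^{k+1}$ has $\Phi\le1.2-2=-0.8$.
* The point $z^k$ has $\Phi=0$.
* The point $z^{k-1}$ has $\langle\mathbf d,b\rangle\le0$, because the path around the square never reverses. So $\Phi>0$.
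* Every other point has $\Phi\ge1.6-2=-0.4$, by (S.9).

Thus $z^{k+1}$ is the unique projection. Taking $s_k=k$ during the first period and applying Lemma 3, we obtain
$$
\Gamma_{\rm all}(D,\tau)\le\frac3{D\sqrt N}\le\frac6{\sqrt{D\tau}} .\qquad∎
$$
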